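# The Welfare–Recomputation Frontier of Inference Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference auction sells priority in an LLM serving queue. Harris et al. (2026) restrict the auction to schedules that never recompute a prefix, and show that these keep half of the unconstrained welfare. We determine exactly how far this guarantee can be improved when the provider accepts $c$ times the minimum prefill work. For large batches and every real $c\ge1$, the best guarantee is a number $\rho(c)$: the leading eigenvalue of a single-server queue that is stopped once a waiting time exceeds $c-1$. It rises from $1/2$ at $c=1$ to about $0.80$ at $c=1.5$ and $0.91$ at $c=2$. We construct batches on which no scheduler does better, even with known values, optimal eviction, and a cache that holds any fixed number of prompts. We also design an auction that is truthful in expectation and attains $\rho(c)$ by staggering its priority tiers across the radix tree.

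## 1 Introduction

A provider that sells LLM priority faces two competing goals. Welfare is highest when requests are sorted by value. Prefill work is lowest when requests with a common prefix are served together, so that their key-value (KV) cache entries are computed once.

Harris et al. (2026) study the two extremes. Their auction selects the best depth-first-search (DFS) traversal of the radix tree of prompts. It uses the minimum prefill work and guarantees half of the unconstrained welfare. Sorting by bid recovers all of the welfare, but raises latency up to twelvefold in their experiments. A provider may prefer a point in between, and would then want to know how much welfare $10\%$ or $50\%$ more prefill work can secure.

We answer this question for every prefill budget. Our contributions are the following.

**The Exact Frontier (Sections 2 and 3).** With $c$ times the minimum prefill work, the optimal worst-case welfare ratio on large batches is $\rho(c)$, the survival rate of an explicit Markov chain. For $c\le2$ it solves a trigonometric equation, and $1-\rho(c)\sim\pi^2/(48c^2)$ as $c\to\infty$. The guarantee of Harris et al. is the endpoint $\rho(1)=1/2$.

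**Staggered Inference Auctions (Section 4).** We split the radix tree into groups and give each group its own randomly shifted priority tiers. After a small correction, a request's expected priority depends only on the rank of its bid. Vickrey–Clarke–Groves (VCG) payments then make the auction truthful in expectation, including for users with many requests.

**A Matching Lower Bound (Section 5).** For each $c>1$ we construct a batch on which every way of spending the budget loses a $1-\rho(c)-o(1)$ fraction of welfare. The bound covers randomized schedules, partial eviction, and unlimited computation, and it uses no incentive constraints.

## 2 Prefill Budgets and the Bidding Environment

We use the environment of Harris et al., with an explicit count of prefill work.

**Notation.** We write $[t]_+=\max\{t,0\}$ and $\operatorname{sinc}t=(\sin t)/t$. The point mass at $u$ is $\delta_u$. For vectors in the plane, $z\times z'=z_1z_2'-z_2z_1'$.

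**Values and Priority.** A batch has $n\ge2$ requests. Request $r$ has a nonempty prompt and a value $v_r\ge0$. A schedule $\sigma$ orders the requests, and the *fractional priority* $x_r(\sigma)$ is the number of requests served after $r$, divided by $n-1$. Welfare is $W(\sigma)=\sum_r v_rx_r(\sigma)$, and $W^*$ is its maximum over all schedules. A uniformly random order gives every request expected priority $1/2$, so

$$\tfrac12\|v\|_1\le W^*\le\|v\|_1. \tag{1}$$

User $i$ owns a set $\mathcal R_i$ of requests, bids $b_r$ on each, and has utility $\sum_{r\in\mathcal R_i}v_rx_r-p_i$ when charged $p_i$.

**Prefill Cost.** There is one cache *entry* for each distinct nonempty prefix of a prompt. Let $D$ be the number of entries and $L$ the length of the longest prompt. The cache starts empty and holds $KL$ entries, where $K\ge1$ is an integer. Requests are served one at a time, and a request needs all of its prefixes in the cache. Computing an entry costs one unit, and eviction is free. We write $\operatorname{cost}(\sigma)$ for the cost of $\sigma$ under the best eviction policy. Always $\operatorname{cost}(\sigma)\ge D$.

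**DFS Orders.** Fix a DFS order of the radix tree, for example the lexicographic order of the prompts. The requests that need a given entry are consecutive in this order. Let $D(S)$ be the number of entries needed by a set $S$ of requests. Serving $S$ in the DFS order or its reverse costs at most $D(S)$, even when $K=1$. In particular, $D$ is the minimum cost of the batch.

**Definition 2.1 (Welfare Guarantee).** The welfare guarantee at budget $c\ge1$ is

$$R_K(c)=\lim_{\varepsilon\downarrow0}\ \inf_{\substack{\text{batches with }L\le\varepsilon D\\ v\ne0}}\ \max_{\sigma:\ \operatorname{cost}(\sigma)\le cD}\ \frac{W(\sigma)}{W^*}.$$

The limit describes large batches, in which no single prompt accounts for much of the work. Theorems 4.2 and 5.1 also give explicit bounds for finite batches.

## 3 The Optimal Welfare Guarantee

Let $\xi$ be the difference of two independent uniform variables on $[0,1]$. It has density $\Lambda(t)=[1-|t|]_+$, and we write $\Phi$ for its distribution function. For independent copies $\xi_1,\xi_2,\dots$, set

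$$A_0=0,\qquad A_k=[A_{k-1}+\xi_k]_+ .$$

This is the recursion of Lindley (1952) for waiting times in a queue with uniform service and interarrival times. Define

$$\rho(c)=\lim_{k\to\infty}\Pr[A_1,\dots,A_k\le c-1]^{1/k}.$$

**Theorem 3.1.** For every $K\ge1$ and every real $c\ge1$, we have $R_K(c)=\rho(c)$.

To see why a queue appears, write $a=c-1$ and give each request a *level* in $[0,a]$ that increases with its value. If levels have law $\mu$ with distribution function $Y$, then exact sorting gives priority $Y(u)$ to level $u>0$. We will see that budget $c$ lets us sort levels up to uniform noise of width one. Level $u$ then receives priority $\int\Phi(u-w)\,d\mu(w)$. These two priorities are proportional exactly when $\mu$ is a quasi-stationary law of the stopped queue.

**Lemma 3.2 (Level Distribution).** The limit $\rho=\rho(c)$ exists and lies in $[1/2,1]$. There is a probability measure $\mu$ on $[0,a]$ whose distribution function satisfies

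$$\rho\,Y(u)=\int\Phi(u-w)\,d\mu(w)\qquad\text{for all }u\in[0,a]. \tag{2}$$

It has an atom $y_0=Y(0)>0$. If $a>0$, then $Y$ has a continuous positive derivative $f$ on $[0,a]$, and $f(a-u)/f(u)$ is nondecreasing in $u$.

The auction uses only equation (2). The monotone ratio supplies the values in the lower bound.

**Proposition 3.3.** The function $\rho$ is continuous. For $1\le c\le2$, $\rho(c)$ is the unique solution in $[1/2,1]$ of

$$\frac{3-c}{\sqrt{2\rho}}\,\tan\frac{c-1}{\sqrt{2\rho}}+\sqrt{\frac{1-\rho}{\rho}}=1 .$$

For $c\ge3/2$,

$$\operatorname{sinc}^2\frac{\pi}{4(c-1)}\le\rho(c)\le\operatorname{sinc}^2\frac{\pi}{4(c+1)},$$

and hence $1-\rho(c)=\pi^2/(48c^2)+O(c^{-3})$.

Solving the equation numerically gives these values.

| Budget $c$ | 1 | 1.1 | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|---|---|
| Guarantee $\rho(c)$ | 0.500 | 0.588 | 0.686 | 0.798 | 0.867 | 0.908 |

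Lemma 3.2 and Proposition 3.3 are proved in Appendix A. Appendix D derives Theorem 3.1 from the next two sections.

## 4 Staggered Inference Auctions

### 4.1 The Scheduling Rule

A natural way to spend an integer budget $c$ is to form $c$ tiers and run a DFS within each. Two requests in the same tier are then ordered with little regard for their bids. If distant parts of the tree use different tier boundaries, comparisons between those parts become more accurate, and each part is still visited $c$ times on average.

> **Algorithm 1: Staggered Scheduling Rule**
>
> **Input:** bids, and a partition of the DFS order into consecutive groups $S_1,\dots,S_h$.
>
> 1. Rank the bids in increasing order, breaking ties by index. Give the request of rank $i$ the level $u_i=\min\{u\in[0,a]:Y(u)\ge(i-1)/n\}$.
> 2. For each group $S_j$, independently draw a uniform shift $\theta_j\in[0,1)$ and a fair coin.
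> 3. Round the level of each request in $S_j$ up to the grid $\theta_j+\mathbb Z$. Call the result its *key*.
> 4. Serve requests in decreasing order of key. Serve equal keys within a group in the DFS order or its reverse, according to the group's coin.

Keys from different groups are almost surely distinct. If every request had its own shift, rank $i$ would receive expected priority

$$\alpha_i=\frac1{n-1}\sum_{i'\ne i}\Phi(u_i-u_{i'}).$$

Sharing shifts within small groups changes this only slightly.

**Lemma 4.1.** Let $g\ge1$ be an integer, and suppose each group has at most $\lceil n/g\rceil$ requests.

1. We have $\alpha_1\le\dots\le\alpha_n$. For sorted values $v_{(1)}\le\dots\le v_{(n)}$, we have $\sum_i\alpha_iv_{(i)}\ge\big(\rho(c)-\frac1{n-1}\big)W^*$.
2. A request $r$ of rank $i$ has expected priority $\alpha_i-e_r$, where $|e_r|\le\frac1{8g}$ and $\sum_re_r=0$.
3. The cost is at most $\sum_jk_jD(S_j)$, where the $k_j\in\{\lfloor c\rfloor,\lceil c\rceil\}$ are independent with mean $c$. Moreover, $\sum_jD(S_j)\le D+(h-1)L$.

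### 4.2 Truthful Payments

The errors $e_r$ depend on the bids, so we cannot apply VCG directly. We cancel them exactly with a rarely used two-tier schedule.

> **Algorithm 2: Staggered Inference Auction**
>
> Split the DFS order into $g$ consecutive groups whose sizes differ by at most one. Let $\eta=1/(2g+1)$.
>
> - With probability $1-\eta$, run Algorithm 1.
> - Otherwise, put each request $r$ in the first of two tiers independently with probability $\frac12+\frac{4g(n-1)}{n}e_r$. Serve each tier in the DFS order or its reverse, according to a fair coin.

Rank $i$ now receives expected priority exactly $\hat\alpha_i=(1-\eta)\alpha_i+\eta/2$, whatever the tree. Let $\mathcal X$ be the set of permutations of the vector $\hat\alpha$, and let $\bar x(b)\in\mathcal X$ be the expected priorities under bids $b$. We charge user $i$ the VCG payment

$$p_i(b)=\max_{x\in\mathcal X}\sum_{r\notin\mathcal R_i}b_rx_r-\sum_{r\notin\mathcal R_i}b_r\bar x_r(b).$$

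**Theorem 4.2.** For every batch, every $c\ge1$, and every integer $1\le g\le n$, this auction is incentive compatible and individually rational in expectation, and its payments are nonnegative. Under truthful bidding,

$$\mathbb E[W]\ge\Big(\rho(c)-\frac1{4g}-\frac1{n-1}\Big)W^*,\qquad \mathbb E[\operatorname{cost}]\le\Big(c+\frac1{2g}\Big)D+c(g-1)L .$$

If $K\ge g$, the term $c(g-1)L$ can be dropped. Given the DFS order and the levels $u_i$, which depend only on $n$ and $c$, the schedule can be sampled with $O(n\log n)$ arithmetic operations.

Taking $g=\lceil\sqrt{D/L}\,\rceil$ makes all relative errors $O(\sqrt{L/D})$, even with a cache that holds one prompt. The proofs are in Appendix B.

## 5 A Matching Lower Bound

The hard batch has $g$ clusters of $s$ requests each. The requests in a cluster have the same prompt of length $L$, and different clusters share no prefix. Thus $n=gs$ and $D=gL$.

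Every cluster has the same values, which we obtain by plotting the level distribution against its mirror image. Fix $c>1$ and define

$$Z(u)=1-Y(a-u),\qquad \gamma(u)=(Y(u),Z(u)).$$

Define $V:[0,1]\to[0,1]$ by $V=0$ on $[0,y_0]$ and $V(Y(u))=Z(u)$ for $u\in[0,a]$. Its slope at $Y(u)$ is $f(a-u)/f(u)$, so $V$ is convex and nondecreasing by Lemma 3.2. In each cluster, the values are

$$v_i=V\Big(\frac is\Big)-V\Big(\frac{i-1}s\Big)\quad(1\le i<s),\qquad v_s=1-V\Big(\frac{s-1}s\Big).$$

They are nondecreasing and sum to one. About a $y_0$ fraction of the requests have value zero, and one urgent request holds about a $y_0$ fraction of the cluster's value.

**Theorem 5.1.** Let $c>1$, $s\ge2$, and $g\ge Ks$. On this batch, every distribution over schedules with $\mathbb E[\operatorname{cost}]\le cD$ satisfies

$$\mathbb E[W]\le\big(\rho(c)+8/s\big)W^*.$$

For intuition, describe a cluster by the fraction of its requests and the amount of its value that remain unserved. This is a point on or above the graph of $V$. Welfare is essentially the area above the path traced by the average of these points. Since the cache is small, almost every cluster is untouched, finished, or paused, and pausing a cluster forces a recomputation.

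We bound the area gained from a pause at the point $z$ by a potential $\Delta(z)$. Equation (2) makes $\Delta$ constant along the arc $\gamma([0,a])$, so every pause is worth at most the same amount. Counting pauses then gives the theorem. The proof is in Appendix C.

**Remark 5.2 (Common Tiers).** Staggering is needed to reach the frontier. Suppose that all requests face the same bid thresholds, giving $k$ tiers with a DFS inside each. The worst-case ratio is then at most $\operatorname{sinc}\frac{\pi}{2k}$ (Appendix C.4). The resulting loss is asymptotically at least twice $1-\rho(k)$.

## 6 Related Work

**Inference Auctions and Prefix-Aware Serving.** The closest work is Harris et al. (2026), which supplies the bidding model and the guarantee at $c=1$. The cache optimality of DFS is due to Zheng et al. (2024). Dexter et al. (2025) trade prefix reuse against waiting time, and Cao et al. (2025) trade it against fairness. McDougall and Sankaralingam (2026) study profit-maximizing latency tiers. We know of no earlier welfare bounds in terms of a prefill budget $c>1$.

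**Coarse Priority Classes.** Wilson (1989) shows that $k$ priority classes lose $O(1/k^2)$ in efficiency, and McAfee (2002) studies two classes. Blumrosen, Nisan, and Segal (2007) obtain the same rate for single-item auctions with $k$ possible bids. They also show that interleaved, bidder-specific thresholds beat common ones. Staggering applies their idea to subtrees, with random shifts as in dithered quantization (Roberts, 1962). The quadratic rate is therefore expected. What is new here is the exact worst-case ratio at every budget, against schedules that need not have any tier structure.

**Convex Geometry and Other Tools.** Sas (1939) shows that ellipses are the hardest convex bodies to approximate in area by inscribed polygons, and Remark 5.2 adapts his example. The averages of pause points in our lower bound are closely related to the measure-generated sets of Huang and Slomka (2017). Lemma 3.2 uses the classical fact that convolution with a log-concave kernel preserves single crossing (Karlin, 1968). Our payments are VCG payments for a position auction (Varian, 2007), applied to expected allocations as in Dobzinski and Dughmi (2009).

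## 7 Conclusion

On large batches, a cache of any fixed number of prompts cannot improve the factor $1/2$ of Harris et al. Recomputation can, and $\rho(c)$ measures the improvement exactly. Truthfulness in expectation costs nothing further in the limit.

We have not determined the guarantee for batches in which one prompt is a constant fraction of the work. Our truthful auction is also randomized and meets its budget in expectation. Whether a deterministic truthful auction can reach the frontier for users with many requests remains open.

## References

- L. Blumrosen, N. Nisan, and I. Segal. Auctions with severely bounded communication. *Journal of Artificial Intelligence Research* 28, 2007.
- S. Cao et al. Locality-aware fair scheduling in LLM serving. arXiv:2501.14312, 2025.
- G. Dexter et al. LLM query scheduling with prefix reuse and latency constraints. *NeurIPS*, 2025.
- S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. *FOCS*, 2009.
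- K. Harris, S. Prasad, A. Trockman, N. Haghtalab, and M. I. Jordan. Inference auctions. arXiv:2609.40070, 2026.
- H. Huang and B. A. Slomka. Approximations of convex bodies by measure-generated sets. arXiv:1706.07112, 2017.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society* 48, 1952.
- R. P. McAfee. Coarse matching. *Econometrica* 70, 2002.
- I. McDougall and K. Sankaralingam. Pricing time, not just tokens: Latency-aware mechanism design for LLM inference. arXiv:2609.40098, 2026.
- L. G. Roberts. Picture coding using pseudo-random noise. *IRE Transactions on Information Theory* 8, 1962.
- E. Sas. Über eine Extremumeigenschaft der Ellipsen. *Compositio Mathematica* 6, 1939.
- H. R. Varian. Position auctions. *International Journal of Industrial Organization* 25, 2007.
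- R. Wilson. Efficient and competitive rationing. *Econometrica* 57, 1989.
- L. Zheng et al. SGLang: Efficient execution of structured language model programs. *NeurIPS*, 2024.

## A Appendix for Section 3: The Optimal Welfare Guarantee

### A.1 Proof of Lemma 3.2

If $a=0$, the survival probability is $2^{-k}$ and $\mu=\delta_0$ works. Assume $a>0$.

**Existence.** For continuous $\varphi$ on $[0,a]$, let

$$P\varphi(w)=\mathbb E\big[\varphi([w+\xi]_+)\,\mathbf 1\{w+\xi\le a\}\big].$$

This is continuous in $w$, and $P1\ge1/2$ on $[0,a]$. Consider the map that sends the law of a variable $A\in[0,a]$ to the law of $[A+\xi]_+$ conditioned on $A+\xi\le a$. It is weakly continuous on the compact convex set of probability measures on $[0,a]$. The Schauder–Tychonoff theorem gives a fixed point $\mu$. With $\kappa=\int P1\,d\mu\in[1/2,1]$, we have

$$\int P\varphi\,d\mu=\kappa\int\varphi\,d\mu\qquad\text{for all continuous }\varphi. \tag{3}$$

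This is equivalent to (2) with $\kappa$ in place of $\rho$.

Differentiating gives $\kappa f(u)=\int\Lambda(u-w)\,d\mu(w)$ on $[0,a]$. So $f$ is continuous, and it is positive at distance less than one from the support of $\mu$. The support is therefore all of $[0,a]$. Hence $f>0$ and $y_0=\kappa^{-1}\int\Phi(-w)\,d\mu(w)>0$.

**The rate.** The probability $P^k1(w)$ of surviving $k$ steps from $w$ is nonincreasing in $w$. Since $\int P^k1\,d\mu=\kappa^k$,

$$y_0\,P^k1(0)\le\kappa^k\le P^k1(0).$$

Thus $\rho(c)$ exists and equals $\kappa$. This argument applies to every solution of (3).

**A series for $\mu$.** For a finite signed measure $\nu$ on $[0,a]$, let $T\nu$ be the measure on $[0,a]$ with density $\rho^{-1}\int\Lambda(u-w)\,d\nu(w)$. Then $\mu=y_0\delta_0+T\mu$. The measures $\mu_N=y_0\sum_{k<N}T^k\delta_0$ satisfy $\mu-\mu_N=T^N\mu$, so they increase to a limit $\mu_\infty\le\mu$.

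For $k>a$, the density of $T^k\delta_0$ is continuous and positive on $[0,a]$. Also, $\mu_\infty$ has the same atom as $\mu$. Hence $\mu\le C\mu_\infty$ for some constant $C$, and

$$T^N\mu\le C\,T^N\mu_\infty=C(\mu_\infty-\mu_N)\to0.$$

So $\mu_N\to\mu$ in total variation.

**The monotone ratio.** Write a bar for reflection under $u\mapsto a-u$, which commutes with $T$. Fix $\beta>0$, let $\nu_N=\bar\mu_N-\beta\mu_N$, and let $\varphi_N$ be the continuous density of $T\nu_N$. Then $\nu_0=0$ and

$$\nu_N=y_0\delta_a-\beta y_0\delta_0+T\nu_{N-1}.$$

We claim that there are no $u<u'$ with $\varphi_N(u)>0>\varphi_N(u')$. This holds for $N=0$. If it holds for $N-1$, there is $t\in[0,a]$ such that $\nu_N\le0$ on $[0,t)$ and $\nu_N\ge0$ on $(t,a]$.

Suppose $u<u'$ violate the claim for $N$. Positivity at $u$ forces $u>t-1$, and negativity at $u'$ forces $u'<t+1$. So $\Lambda(u-t)$ and $\Lambda(u'-t)$ are both positive. By log-concavity of $\Lambda$, the expression

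$$\Lambda(u'-w)\Lambda(u-t)-\Lambda(u-w)\Lambda(u'-t)$$

is nonnegative for $w\ge t$ and nonpositive for $w\le t$. Integrating against $\nu_N$ gives $\varphi_N(u')\Lambda(u-t)\ge\varphi_N(u)\Lambda(u'-t)$, a contradiction.

The claim passes to the pointwise limit $f(a-u)-\beta f(u)$. Since $\beta>0$ was arbitrary, $f(a-u)/f(u)$ is nondecreasing. ∎

### A.2 Proof of Proposition 3.3

**Continuity.** Let $a_j\to a$. Any subsequence has a further subsequence along which the level distributions converge weakly and the rates converge. For bounded continuous $\varphi$ on $[0,\infty)$, the quantity $P\varphi(w)$ is jointly continuous in $(a,w)$. So the limits satisfy (3), and the limiting rate is $\rho(a+1)$.

**Budgets up to two.** The case $c=1$ is immediate, so let $0<a\le1$. Integrate (2) against $\mu$. The right side becomes $1/2$, because $\Phi(t)+\Phi(-t)=1$. The left side becomes $\rho\,(y_0^2+\frac{1-y_0^2}2)$. Hence $y_0=\sqrt{(1-\rho)/\rho}$.

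On $(0,a)$, differentiating (2) twice gives

$$\rho Y''(u)=Y(u+1)-2Y(u)+Y(u-1)=1-2Y(u).$$

So $\psi(t)=Y(\frac a2+t)-Y(\frac a2-t)$ is a multiple of $\sin\omega t$ on $[0,a/2]$, where $\omega=\sqrt{2/\rho}$. We have $\psi(a/2)=1-y_0$. Since $\Lambda(a-w)+\Lambda(w)=2-a$ on $[0,a]$, we also have $\psi'(a/2)=f(a)+f(0)=(2-a)/\rho$. As $\omega a/2\le1<\pi/2$,

$$1-y_0=\frac{2-a}{\rho\omega}\tan\frac{\omega a}2 .$$

This is the stated equation. The left side of the stated equation is strictly decreasing in $\rho\in[1/2,1]$, so the solution is unique.

**Large budgets.** For all $\omega>0$ and real $t$, we have $\mathbb E\cos(\omega(t+\xi))=\operatorname{sinc}^2(\omega/2)\cos\omega t$.

First take $\omega=\pi/(2a)$ and $\varphi(t)=\cos\omega t$. If $a\ge1/2$, then $\varphi([t]_+)\mathbf 1\{t\le a\}\ge\varphi(t)$ on $[-1,a+1]$. So $P\varphi\ge\operatorname{sinc}^2(\omega/2)\varphi$, and (3) gives the lower bound.

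Next take $\omega=\pi/(2(a+2))$ and $\varphi(t)=\cos(\omega(t+1))$. This function is nonnegative and decreasing on $[-1,a+1]$, so the inequality reverses and (3) gives the upper bound. In both cases $\int\varphi\,d\mu>0$. ∎

## B Appendix for Section 4: Staggered Inference Auctions

### B.1 Proof of Lemma 4.1

**Part 1.** We have $(n-1)\alpha_i+\frac12=\sum_{i'=1}^n\Phi(u_i-u_{i'})$, which is nondecreasing in $i$. The levels are the quantiles of $\mu$ at $0,\frac1n,\dots,\frac{n-1}n$, and $\Phi(u_i-w)$ is nonincreasing in $w$. By (2),

$$(n-1)\alpha_i+\tfrac12\ge n\int\Phi(u_i-w)\,d\mu(w)=n\rho Y(u_i)\ge\rho\,(i-1).$$

Multiply by $v_{(i)}/(n-1)$, sum over $i$, and use (1).

**Part 2.** Let $t$ be the level of $r$ minus the level of $r'$. Each key exceeds its level by a uniform variable on $[0,1)$. If $r$ and $r'$ are in different groups, these variables are independent, so $r$ precedes $r'$ with probability $\Phi(t)$.

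If they are in the same group, their keys differ with probability $\min\{|t|,1\}$, and otherwise the coin decides. So $r$ precedes $r'$ with probability $\Phi_0(t)$, where $\Phi_0$ is the uniform distribution function on $[-1,1]$.

The difference $\Phi-\Phi_0$ is odd, vanishes outside $[-1,1]$, and equals $t(1-t)/2\le1/8$ on $[0,1]$. Now $(n-1)e_r$ is the sum of this difference over the other members of $r$'s group. There are at most $\lceil n/g\rceil-1\le(n-1)/g$ of them, so $|e_r|\le1/(8g)$. Oddness gives $\sum_re_r=0$.

**Part 3.** All keys lie in $[0,c)$. Let $k_j=|(\theta_j+\mathbb Z)\cap[0,c)|$, which has the stated distribution. Group $S_j$ is served in at most $k_j$ blocks, and each block computes each of its entries at most once.

Let $d_r$ count the entries needed by $r$ and by no earlier request in the DFS order, so $\sum_rd_r=D$. Then $D(S_j)$ is the length of the first prompt in $S_j$ plus the sum of $d_r$ over its other members. For the first request of $S_1$, the length equals $d_r$. Summing over $j$ gives the last claim. ∎

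### B.2 Proof of Theorem 4.2

**Expected priorities.** Let $\beta_r=4g(n-1)e_r/n$. Then $|\beta_r|\le1/2$ and $\sum_r\beta_r=0$. In the two-tier branch, $r$ precedes $r'$ with probability $\frac12+\frac12(\beta_r-\beta_{r'})$. Its expected priority there is $\frac12+\frac{n\beta_r}{2(n-1)}=\frac12+2ge_r$. Since $1-\eta=2g\eta$, a request of rank $i$ has overall expected priority

$$(1-\eta)(\alpha_i-e_r)+\eta\big(\tfrac12+2ge_r\big)=\hat\alpha_i .$$

**Incentives.** The vector $\hat\alpha$ is nondecreasing, so $\bar x(b)$ maximizes $\langle b,x\rangle$ over $\mathcal X$. This set does not depend on the bids. User $i$'s expected utility is

$$\big\langle(v_{\mathcal R_i},b_{-\mathcal R_i}),\bar x(b)\big\rangle-\max_{x\in\mathcal X}\big\langle(0,b_{-\mathcal R_i}),x\big\rangle .$$

Truthful bidding maximizes the first term and makes it at least the second. Payments are nonnegative because $\bar x(b)\in\mathcal X$.

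**Welfare.** By Lemma 4.1 and (1),

$$\mathbb E[W]\ge(1-\eta)\Big(\rho-\frac1{n-1}\Big)W^*+\frac\eta2W^*\ge\Big(\rho-\frac1{n-1}-\frac1{4g}\Big)W^* .$$

**Cost.** Algorithm 1 has expected cost at most $c(D+(g-1)L)$, and the two-tier branch costs at most $2D$. Since $(1-\eta)c+2\eta\le c+\frac1{2g}$, the stated bound follows.

If $K\ge g$, never evict the entries of the first requests of $S_2,\dots,S_g$. These occupy at most $(g-1)L$ slots and include every entry needed by two groups. Every other entry belongs to a single group $S_j$ and is computed at most $k_j$ times. Algorithm 1 then has expected cost at most $cD$.

**Run-time.** The function $\Phi-\Phi_0$ is piecewise quadratic with four pieces. So each $e_r$ can be found by binary search, using prefix sums of the sorted levels in its group and of their squares. The remaining steps are sorting. ∎

## C Appendix for Section 5: A Matching Lower Bound

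### C.1 The Potential

Let $\mathcal B=\{z:0\le z_1\le1,\ V(z_1)\le z_2\le1\}$, a convex set. We have $\gamma(u)=(0,0)$ for $u<0$ and $\gamma(u)=(1,1)$ for $u>a$. In between, $\gamma$ follows the graph of $V$ from $(y_0,0)$ to $(1,1-y_0)$. So $\gamma$ moves counterclockwise along the boundary of $\mathcal B$.

For $w\in[-1,a]$, define a chord $q(w)$ and an affine function $\ell_w$, and use them to define the potential:

$$q(w)=\gamma(w+1)-\gamma(w),\qquad \ell_w(z)=(z-\gamma(w))\times q(w),\qquad \Delta(z)=\int_{-1}^a[\ell_w(z)]_+\,dw .$$

Both coordinates of $q$ are nonnegative and integrate to one over $[-1,a]$. In particular, $\ell_w$ is nondecreasing in $z_1$ and nonincreasing in $z_2$.

The number $\ell_w(\gamma(u))$ is twice the signed area of the triangle $\gamma(w),\gamma(u),\gamma(w+1)$. By convexity,

$$\ell_w(\gamma(u))\ge0\ \text{ if }u\in[w,w+1],\qquad \ell_w(\gamma(u))\le0\ \text{ otherwise.} \tag{4}$$

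Taking $u\to\pm\infty$ shows that $\ell_w\le0$ at $(0,0)$ and at $(1,1)$.

**Lemma C.1.** There is $\lambda\ge0$ such that $\Delta(\gamma(u))=\lambda$ for all $u\in[0,a]$, and $\Delta\le\lambda$ on $\mathcal B$.

*Proof.* Equation (2) can be written as

$$\rho Y(u)=\int_{u-1}^u\int_w^{w+1}Y(t)\,dt\,dw . \tag{5}$$

Differentiating gives $\rho Y'(u)=\int_{u-1}^uq_1(w)\,dw$. Since $Z'(u)=Y'(a-u)$ and $q_2(w)=q_1(a-1-w)$, the same identity holds for $Z$ and $q_2$. Therefore

$$\rho\,\gamma'(u)=\int_{u-1}^uq(w)\,dw\qquad\text{on }[0,a].$$

Together with (4), this yields

$$\Delta(\gamma(u))=\int_{u-1}^u\ell_w(\gamma(u))\,dw=\rho\,\gamma(u)\times\gamma'(u)-\int_{u-1}^u\gamma(w)\times q(w)\,dw .$$

The right side is Lipschitz on $[0,a]$. Almost everywhere, its derivative is

$$\gamma(u)\times\big(q(u)-q(u-1)\big)-\gamma(u)\times q(u)+\gamma(u-1)\times q(u-1)=-q(u-1)\times q(u-1)=0 .$$

So it equals a constant $\lambda\ge0$.

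For every $z\in\mathcal B$ there is $u\in[0,a]$ with $z_1\le Y(u)$ and $z_2\ge Z(u)$: take $u=0$ if $z_1\le y_0$, and otherwise solve $Y(u)=z_1$. Monotonicity of $\ell_w$ gives $\Delta(z)\le\lambda$. ∎

### C.2 Welfare as an Integral over Chords

Let $\Omega=1-\int_0^1V(y)\,dy$ and $(X(w),H(w))=\int_w^{w+1}\gamma(u)\,du$. This Lipschitz curve runs from $(0,0)$ at $w=-1$ to $(1,1)$ at $w=a$, with derivative $q(w)$ almost everywhere.

**Lemma C.2.** Every bounded Borel function $G$ on $[0,1]$ satisfies

$$\int_0^1(1-G(y))\,dy=\rho\Omega-a\lambda+\int_{-1}^a\ell_w\big(X(w),G(X(w))\big)\,dw .$$

*Proof.* Since $\ell_w$ is affine, (4) and Lemma C.1 give

$$\int_{-1}^a\ell_w(X(w),H(w))\,dw=\int_{-1}^a\int_{\mathbb R}[\ell_w(\gamma(u))]_+\,du\,dw=\int_{\mathbb R}\Delta(\gamma(u))\,du=a\lambda .$$

Let $\bar\mu$ be the reflection of $\mu$, so that $q_2(w)=\bar\mu([w,w+1))$. Integration by parts gives

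$$\int Y\,d\bar\mu=y_0+\int_0^aYZ'\,du=1-\int_0^aZY'\,du=\Omega.$$

By Fubini's theorem and (5),

$$\int_{-1}^aXq_2\,dw=\int\Big(\int_{u-1}^uX(w)\,dw\Big)d\bar\mu(u)=\rho\Omega .$$

Since $XH$ increases from $0$ to $1$, it follows that $\int_{-1}^aHq_1\,dw=1-\rho\Omega$. Finally,

$$\ell_w\big(X(w),G(X(w))\big)-\ell_w(X(w),H(w))=q_1(w)\big(H(w)-G(X(w))\big).$$

Integrate over $w$ and substitute $y=X(w)$ in the last term. ∎

### C.3 Proof of Theorem 5.1

Fix a schedule $\sigma$ and an optimal eviction policy for it. Let $G_k$ be the total value of the last $k$ requests, divided by $g$, and let $G(y)=G_{\lceil ny\rceil}$. A request followed by $m$ others is counted in $1-G_k$ exactly when $k\le m$. Hence

$$\overline W(\sigma):=\frac{n-1}{ng}\,W(\sigma)=\frac1n\sum_{k=1}^n(1-G_k)=\int_0^1(1-G(y))\,dy .$$

**States.** The *state* of a cluster is the pair consisting of the fraction of its requests that are unserved and their total value. Any $j$ of its requests have total value at least $V(j/s)$, so every state lies in $\mathcal B$.

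Call each computation of an entry after its first a *recomputation*. There are $M=\operatorname{cost}(\sigma)-D$ of them. Let $z^{(m)}$ be the state of the entry's cluster at the time of the $m$-th recomputation.

**Charging entries to recomputations.** Fix $w$, and consider the first moment at which exactly $k$ requests are unserved. Each cluster has $L$ entries. So $(k/n,G_k)$ is the average, over all $D$ entries, of the state of the entry's cluster. Each entry falls into one of three cases.

1. It is in the cache. This covers at most a $K/g$ fraction of the entries, and $\ell_w\le q_1(w)+q_2(w)$ on the unit square.
2. It is not in the cache, and its cluster is untouched or finished. The state is $(1,1)$ or $(0,0)$, where $\ell_w\le0$.
3. It is not in the cache, and its cluster is partly served. The entry has been computed before, and must be recomputed before the cluster's next request is served. The state at that recomputation equals the current state. Distinct entries give distinct recomputations.

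Since $\ell_w$ is affine,

$$\ell_w(k/n,G_k)\le\frac Kg\big(q_1(w)+q_2(w)\big)+\frac1D\sum_{m=1}^M[\ell_w(z^{(m)})]_+ .$$

The right side does not depend on $k$. As $\ell_w$ is nondecreasing in its first coordinate, the same bound holds for $\ell_w(y,G(y))$ at every $y\in[0,1]$. Take $y=X(w)$ and integrate over $w$. Lemmas C.1 and C.2 give

$$\overline W(\sigma)\le\rho\Omega-a\lambda+\frac{2K}g+\frac{\lambda M}D=\rho\Omega+\lambda\Big(\frac{\operatorname{cost}(\sigma)}D-c\Big)+\frac{2K}g . \tag{6}$$

**The unconstrained optimum.** Serve the $s$-th request of every cluster, then the $(s-1)$-st request of every cluster, and so on. This schedule has $G_{ig}=V(i/s)$ for $i<s$. Therefore

$$\int_0^1G\le\frac1s\sum_{i<s}V(i/s)+\frac1s\le\int_0^1V+\frac1s ,$$

so the normalized optimum $\overline W^*=\frac{n-1}{ng}W^*$ is at least $\Omega-1/s$. By (1) and $n\ge4$, it is also at least $3/8$.

Now take expectations in (6). Since $\lambda\ge0$ and $g\ge Ks$,

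$$\mathbb E[\overline W]\le\rho\Omega+\frac2s\le\rho\overline W^*+\frac3s\le\Big(\rho+\frac8s\Big)\overline W^* .\qquad∎$$

### C.4 Proof of Remark 5.2

Use the same batch with $V(y)=1-\sqrt{1-y^2}$. As above, $\overline W^*\ge\pi/4-1/s$. Common thresholds cut all clusters at the same places, and within a tier a DFS serves one cluster after another. So $G$ is within $O(1/g)$ of a polygonal path with at most $k$ edges inscribed in this quarter circle.

The edges subtend angles $\vartheta_i$ that sum to $\pi/2$. The area above the path is $\frac12\sum_i\sin\vartheta_i\le\frac k2\sin\frac\pi{2k}$. Divide by $\pi/4$ and let $g,s\to\infty$. ∎

## D Proof of Theorem 3.1

**The guarantee is at most $\rho(c)$.** The batches of Theorem 5.1 have $L/D=1/g$. Letting $s\to\infty$ with $g=Ks$ gives $R_K(c)\le\rho(c)$ for $c>1$. The case $c=1$ follows because $R_K$ is nondecreasing and $\rho$ is continuous.

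**The guarantee is at least $\rho(c)$.** For $c=1$, a DFS order and its reverse have total welfare $\|v\|_1$, so one of them attains $W^*/2$. This is the argument of Harris et al.

For $c>1$, fix $c'\in(1,c)$ and a large integer $g$. Take any batch with $L\le D/g^2$, so that $n\ge D/L\ge g^2$. Number the requests in DFS order and define $d_r$ as in Appendix B.1. Partition this order in two ways: into $g$ consecutive groups of nearly equal size, and by the value of $\lceil g(d_1+\dots+d_r)/D\rceil$. The common refinement has at most $2g$ groups. Each has at most $\lceil n/g\rceil$ requests and satisfies $D(S_j)\le L+D/g\le2D/g$.

Run Algorithm 1 on these groups with budget $c'$ and bids $b=v$. By Lemma 4.1 and (1), its expected welfare is at least $(\rho(c')-O(1/g))W^*$. Its cost is at most $B=\sum_jk_jD(S_j)$, where

$$\mathbb E[B]\le c'\Big(1+\frac2g\Big)D,\qquad \operatorname{Var}B\le\frac14\sum_jD(S_j)^2=O(D^2/g).$$

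Chebyshev's inequality gives $\Pr[B>cD]=O(1/g)$, with a constant depending only on $c$ and $c'$. Since $W\le W^*$ always, some outcome has cost at most $cD$ and welfare at least $(\rho(c')-O(1/g))W^*$. Let $g\to\infty$ and then $c'\uparrow c$, using the continuity of $\rho$. ∎
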